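# Linear Separability Is Monotonic Only Under One-Way Motions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Draw $n$ points from a density on an open region of $d$-space, classify them by fair coin tosses, and set one class in motion. Bruckstein and Cover proved that under a translation the probability of linear separability never decreases. We ask which other motions have this property for every density. We consider one-to-one motions of the region into itself that have continuous velocity and carry densities to densities. The answer is the same for each $n\ge d+2$: it is necessary and sufficient that no hyperplane be crossed in both directions. For $d\ge3$ this means that the points travel in one sense along parallel or concurrent lines. The plane has further examples. We also show, for $d\ge2$, that the hyperplanes cannot be enriched. If finitely many nonaffine analytic features are added and $n$ exceeds the total number of weights, monotonicity fails for some direction of translation and some density.**

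***Index Terms*—Convex hulls, linear separability, monotonicity, pencils of lines, rigidity.**

## I. Introduction

Let $\theta_1,\dots,\theta_n\in\{0,1\}$ be independent fair coin tosses. Given these, draw $X_1,\dots,X_n\in R^d$ independently, $X_i$ from the density $f_{\theta_i}$. The sample is *linearly separable* if some affine function is positive at its points of class 1 and negative at its points of class 0. The following is known.

*Theorem 1 ([2]–[4]):* For $n\ge d+2$,

$$\Pr\{\text{the sample is linearly separable}\}\ \ge\ \frac1{2^{n-1}}\sum_{i=0}^d\binom{n-1}{i},\tag{1}$$

with equality if and only if $f_0=f_1$ almost everywhere.

The formula for equal densities is due to Cover [2] and Wendel [3]. Wagner and Welzl [4] (see also [5, Theorem 6]) proved that the convex hull of $n\ge d+2$ independent vectors with a common density on $R^{d+1}$ misses the origin with probability at least the right side of (1). Equality holds exactly when every hyperplane through the origin bisects the distribution. To obtain Theorem 1, apply this to $(2\theta_i-1)R_i(1,X_i)$, with the $R_i$ independent and uniform on $[1,2]$. The equality condition says that $f_0$ and $f_1$ give every halfspace the same mass, so they agree by the Cramér–Wold theorem.

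Bruckstein and Cover [1] had conjectured this inequality. They proved more for translates: if $f_1(x)=f_0(x+tw)$, the probability of separability is nondecreasing in $t\ge0$. Later work includes monotonicity of simplicial depth along rays under a symmetry assumption [6], bounds in terms of halfspace depth [5], and results for Gaussian features [7]. We know of no converse to the theorem of [1].

By Theorem 1, no way of moving one class brings the probability below its starting value. One might therefore expect monotonicity for a wide range of motions. We determine that range.

*Definition:* A *motion* of a nonempty open set $\Omega\subseteq R^d$ is a family of one-to-one maps $T_t:\Omega\to\Omega$, $0\le t<b\le\infty$, such that

1. $T_0$ is the identity;
2. $T_tx$ and its velocity $\partial_tT_tx$ are continuous in $(t,x)$;
3. the preimage under $T_t$ of every null set is null.

The last condition says that $T_tX$ has a density whenever $X$ does. By invariance of domain, each $T_t$ is a homeomorphism onto an open set.

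Let $P_t(n,f)$ be the probability of separability when class 0 is distributed as $X\sim f$ and class 1 as $T_tX$. The motion is *monotonic at $n$* if $P_t(n,f)$ is nondecreasing in $t$ for every density $f$ on $\Omega$.

A point $x$ crosses a function $h$ *upward* if $h(T_sx)<0<h(T_tx)$ for some $s<t$. It crosses $h$ *downward* if it crosses $-h$ upward. The motion is *one-way* if no affine function is crossed both upward and downward, whether by the same point or by different points.

*Theorem 2:* Let $d\ge1$. A one-way motion is monotonic at every $n$. Any other motion fails to be monotonic at every $n\ge d+2$.

*Theorem 3:* In every dimension, motions of the following two forms are one-way.

- *Parallel:* $T_tx=x+\rho(t,x)w$, where $w$ is fixed and $\rho$ is nondecreasing in $t$.
- *Radial:* $T_tx=O+\rho(t,x)(x-O)$, where $O$ is fixed, $\rho>0$, and $\rho$ is either nondecreasing in $t$ for all $x$ or nonincreasing in $t$ for all $x$.

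For $d\ge3$ there are no others. For $d=2$ there is a smooth one-way flow on $R^2$ of neither form.

*Corollary:* Let $d\ge2$ and $n\ge d+2$. A motion of $R^d$ by affine maps that is monotonic at $n$ consists of translations in one direction or of dilations about one center. A motion of hyperbolic $d$-space by isometries, with separation by totally geodesic hyperplanes, is monotonic at $n$ only if nothing moves.

Thus the theorem of [1] survives when different points have different speeds. On $R^d$ it fails, during any initial time interval, for a rotation, a shear, or an expansion at unequal rates.

We may also keep the translation and change the separating surfaces. Let $V$ be a space of real analytic functions on $R^d$ that contains the affine functions and has finite dimension $D$. Replace "affine function" by "member of $V$" in the definitions above. Cover's counting theorem carries over to these surfaces [2]. Monotonicity generally does not.

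*Theorem 4:* Let $d\ge2$, let $V$ be as above, and let $n>D$ and $w\ne0$. The translation $T_tx=x+tw$ is monotonic at $n$ for separation by $V$ if and only if the directional derivative $\partial_wh$ is constant for every $h\in V$.

In particular, spheres and polynomial surfaces of any degree at least two fail in every direction. Among these spaces $V$, only the affine functions work in all directions.

## II. Proof of Theorem 2

We begin with two results for a general space $V$, so that they also serve for Theorem 4. For hyperplanes, $D=d+1$.

Let $\phi:R^d\to R^D$ list a basis of $V$ whose first member is the constant 1. Identify $h\in V$ with its coefficient vector, so that $h(x)=\langle h,\phi(x)\rangle$. Define the *signed vectors*

$$\xi_t(x,1)=\phi(T_tx),\qquad \xi_t(x,0)=-\phi(x).\tag{2}$$

A classified sample is separable exactly when the origin is outside the convex hull of its signed vectors.

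Let $\Pi(t)$ count the classifications of $x_1,\dots,x_n$ that are separable at time $t$. Then

$$P_t(n,f)=2^{-n}\int\Pi(t)\prod_{i=1}^nf(x_i)\,dx_i.\tag{3}$$

A nonzero member of $V$ vanishes only on a closed null set. Hence, for almost every $x$, neither $\phi(x)$ nor $\phi(T_tx)$ lies in a given proper subspace.

*Geometric Theorem:* Suppose that no member of $V$ is crossed in both directions, and let $s<t$. Then $\Pi(s)\le\Pi(t)$ for almost every $(x_1,\dots,x_n)$.

The proof extends the cancellation idea of [1]. We arrange it as a count of facets entered and left, as in [4], [8].

*Proof:* The case $n\le D$ is trivial, so let $n>D$. Call $x_i$, $T_sx_i$, $T_tx_i$ the positions of index $i$. Almost everywhere, the following sets have linearly independent images under $\phi$:

- any $D$ positions of distinct indices;
- any pair $T_sx_k\ne T_tx_k$, together with positions of $D-2$ distinct other indices.

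Advance the class 1 positions from time $s$ to time $t$, one index at a time. Consider the step in which that of index $k$ changes from $a$ to $a'\ne a$. Write $a_j$ for the current class 1 position of $j\ne k$. Only classifications with $\theta_k=1$ are affected.

Fix the other $n-1$ labels, and let $C$ be the cone generated by their signed vectors. If these vectors have the origin in their convex hull, general position gives $C=R^D$. In all cases, therefore, a class 1 point $p$ makes the sample nonseparable exactly when $-\phi(p)\in C$.

Follow the segment from $-\phi(a)$ to $-\phi(a')$. Its ends are off the boundary of $C$, and it meets that boundary only transversally, in the relative interiors of facets. So the indicator of separability changes by the number of facets left minus the number entered.

Now sum over the labels, grouping the terms by facet. Fix a set $J$ of $D-1$ indices other than $k$, and labels on $J$, such that the segment meets the cone of these $D-1$ signed vectors. Let $h$ be orthogonal to them, with $h(a)<0<h(a')$. This cone is a facet that is left when all the remaining signed vectors have positive inner product with $h$. It is a facet that is entered when they all have negative inner product.

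For a remaining index $j$, put

$$\sigma_j=\tfrac12\big(\operatorname{sgn}h(a_j)-\operatorname{sgn}h(x_j)\big).$$

Of its two labels, $1+\sigma_j$ give a positive inner product and $1-\sigma_j$ give a negative one. The group therefore contributes

$$\prod_{j\notin J\cup\{k\}}(1+\sigma_j)-\prod_{j\notin J\cup\{k\}}(1-\sigma_j).\tag{4}$$

Since $x_k$ crosses $h$ upward, no point crosses it downward. Thus each $\sigma_j$ is 0 or 1, and (4) is nonnegative. ∎

By (3), this proves the first assertion of Theorem 2.

For the converse, it is not enough to find a configuration whose count drops. A density concentrated near that configuration also produces samples with several points in one cluster, and these may repay the loss. The next lemma shows that they cannot always do so. The time of the loss depends on each of $D$ clusters, and samples that omit one cluster cannot supply a gain at all of the possible times.

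*Lemma 1:* Suppose that a time $t>0$, points $x_1,\dots,x_D,z\in\Omega$, labels $\theta^*\in\{0,1\}^D$, and $h\in V$ satisfy the following conditions.

(a) The vectors $\xi_i=\xi_t(x_i,\theta_i^*)$ span $h^\perp$, and there are $\lambda_i>0$ with

$$\sum_i\lambda_i\xi_i=0,\qquad\sum_i\lambda_i\langle h,\partial_t\xi_i\rangle<0.$$

(b) $h(z)<0<h(T_tz)$.

(c) For every $\theta\in\{0,1\}^D$, no set of at most $D$ of the vectors

$$\xi_t(x_1,\theta_1),\dots,\xi_t(x_D,\theta_D),\ \xi_t(z,0),\ \xi_t(z,1)$$

has the origin in its convex hull, except for the first $D$ vectors when $\theta=\theta^*$.

Then the motion is not monotonic at any $n>D$.

*Proof:* We first locate a loss of separability. Let $e=\xi_t(z,0)$, and scale $h$ so that $\langle h,e\rangle=1$. Keep $z$ fixed, and let the time $s$ and the tuple $\mathbf x=(x_1,\dots,x_D)$ vary near their given values. Write $\xi_i=\xi_s(x_i,\theta_i^*)$. By (a), the linear system

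$$\sum_i\lambda_i\xi_i=\gamma e,\qquad\sum_i\lambda_i=1\tag{5}$$

in the unknowns $(\lambda,\gamma)$ is nonsingular. At the given values its solution has $\gamma=0$ and all $\lambda_i>0$. Differentiating there and pairing with $h$ gives $\partial_s\gamma<0$. Hence, for each nearby $\mathbf x$, the function $\gamma$ passes from positive to negative at a unique time $\tau(\mathbf x)$ near $t$.

Up to scale, (5) is the only dependence among $\xi_1,\dots,\xi_D,e$. So there is a unique $h'$ with $\langle h',e\rangle=1$ and $\langle h',\xi_i\rangle=\gamma$ for all $i$. It is close to $h$, so by (b) it also has positive inner product with $e'=\xi_s(z,1)$.

If $\gamma>0$, then $h'$ has positive inner product with all of $\xi_1,\dots,\xi_D,e,e'$. If $\gamma<0$, then (5) puts the origin in the interior of the convex hull of $\xi_1,\dots,\xi_D,e$. The same is then true with $e'$ in place of $e$. Indeed, the corresponding system again has positive coefficients $\lambda_i'$, and pairing it with $h'$ gives $\gamma'<0$.

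For $\theta\ne\theta^*$, adjoin either or both signed vectors of $z$ to those of the $x_i$. At the given values, (c) and Carathéodory's theorem show that the origin is either outside their convex hull or in its interior. The same alternative holds throughout a neighborhood.

Let $\beta_x$ be the uniform density on the ball of radius $r$ about $x$. Draw one point from each $\beta_{x_i}$ and $n-D$ points from $\beta_z$, and classify them by fair coin tosses. Let $E_s$ be the probability that this sample is separable at time $s$. We have shown that, for each nearby $\mathbf x$, all small $\delta>0$, and then all small $r$,

$$E_{\tau(\mathbf x)+\delta}-E_{\tau(\mathbf x)-\delta}=-2^{-D}.\tag{6}$$

Now assume that the motion is monotonic at $n$. Use (3) to define $P_s(n,f)$ for every nonnegative integrable $f$. By homogeneity it is still nondecreasing in $s$. For $0<\epsilon<1$ and $S\subseteq\{1,\dots,D\}$, put

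$$f_S=\beta_z+\epsilon\sum_{i\in S}\beta_{x_i}.$$

Then $0\le P_s(n,f_S)\le M$, where $M=(D+1)^n$. Expand the product in (3). Inclusion–exclusion retains just the terms in which every $\beta_{x_i}$ occurs, so

$$\sum_S(-1)^{D-|S|}P_s(n,f_S)=\frac{n!}{(n-D)!}\,\epsilon^DE_s+R_s,\qquad0\le R_s\le M\epsilon^{D+1}.\tag{7}$$

Fix $\epsilon$ so small that $\eta=2^{-D}\epsilon^D-M\epsilon^{D+1}$ is positive. Let $\Delta_S(\mathbf x)\ge0$ be the increment of $P_s(n,f_S)$ over $[\tau(\mathbf x)-\delta,\tau(\mathbf x)+\delta]$. The full set $S$ has a plus sign in (7). Hence (6) gives

$$\sum_{|S|<D}\Delta_S(\mathbf x)\ge\eta.\tag{8}$$

Choose $L$ candidates for each $x_i$, independently and uniformly in a small ball about its given value. They form $L^D$ tuples. Almost surely, two tuples that differ in exactly one coordinate have different values of $\tau$. To see this, note that $\tau(\mathbf x)=s$ forces $\xi_s(x_i,\theta_i^*)$ into the span of the other $D-1$ vectors. When $s$ and the other coordinates are given, this confines $x_i$ to a null set.

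Fix such a choice. Take $\delta$ so small that tuples differing in exactly one coordinate have disjoint time intervals. Then take $r$ so small that (6) holds for all $L^D$ tuples.

If $i\notin S$, then $f_S$ does not depend on $x_i$. As $x_i$ runs through its candidates, the numbers $\Delta_S(\mathbf x)$ are increments of a single nondecreasing function over disjoint intervals. Their sum is at most $M$. Summing (8) over all tuples therefore gives

$$\eta L^D\le2^DML^{D-1},$$

which is false for large $L$. ∎

For the rest of this section, $V$ is the space of affine functions and the motion is monotonic at some $n\ge d+2$.

*Lemma 2:* For no $t$ is there a nonempty open set on which $T_tx\ne x$ and $T_t(T_tx)=x$.

*Proof:* Otherwise, take a closed ball $K$ in that set, disjoint from $T_tK$. Let $\mu$ be the average of the uniform distribution on $K$ and its image under $T_t$. Then $\mu$ has a density and is preserved by $T_t$. So (1) is an equality at times $0$ and $t$, and by monotonicity at all times between.

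By Theorem 1, every $T_s$ with $s\le t$ preserves $\mu$. It therefore maps the support $K\cup T_tK$ into itself. But the path of a point of $K$ cannot reach $T_tK$ within this union. ∎

*Lemma 3:* Suppose that $h$ is affine, $h(T_tx)=0$, and $h(z)<0<h(T_tz)$. Then $\partial_th(T_tx)\ge0$.

*Proof:* Suppose that the derivative is negative. All the strict inequalities persist under small changes of $t$, $x$ and $h$, and we can keep $h(T_tx)=0$ by adjusting the constant term. Since the velocity is nonzero, we may change $t$ so that $p=T_tx\ne x$. By Lemma 2 we may then change $x$ so that also $T_tp\ne x$. Write $T=T_t$. Since $T$ is one-to-one, $Tp\ne p$.

Put $x_0=x$. Let $x_1,\dots,x_d\in\Omega$ be the vertices of a small $(d-1)$-simplex in $H=\{h=0\}$ with $p$ in its relative interior. If the simplex is small enough, then

$$Tx_i\ne x_i\quad(0\le i\le d),\qquad x_0\notin\operatorname{conv}\{Tx_1,\dots,Tx_d\}.\tag{9}$$

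With $\theta^*=(1,0,\dots,0)$, conditions (a) and (b) of Lemma 1 hold for these $D=d+1$ points.

We arrange (c) by finitely many arbitrarily small changes. Each keeps $Tx_0$ in the relative interior of the simplex, and we let $H$ and $h$ follow the simplex. Such changes preserve (a), (b), (9), and every affine independence already obtained. A small change in any $d$ of the points $x_i$ can be offset by a small change in the remaining one, by keeping the barycentric coordinates of $Tx_0$ fixed. So any $d$ of them may be varied freely.

Call $x_i$ and $Tx_i$ the positions of index $i$. First make the following sets affinely independent:

1. every set of at most $d+1$ points that consists of some, all or none of $z,Tz$ and positions of distinct indices, and that omits some index;
2. every set consisting of $x_j$, $Tx_j$, and positions of $d-1$ distinct other indices.

Each of these sets omits an index. It is built from at most two distinct points by adding positions that range freely over open sets. Moving each added position off the affine hull of its predecessors makes it independent.

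It remains to check (c) for sets $\{u_0,\dots,u_d\}$, where $u_i$ is the position selected by a classification $\theta\ne\theta^*$. If $\theta=(0,1,\dots,1)$, condition (c) follows from (9).

Otherwise there are $i,j$ with $\theta_i=\theta_i^*$ and $\theta_j\ne\theta_j^*$. Then $u_i\in H$, while $u_j\notin H$ by the second kind of independence. Hence the $d$ points $u_k$, $k\ne i$, span a hyperplane different from $H$. Move $u_i$ slightly within $H$ so that it lies off this hyperplane. Then $u_0,\dots,u_d$ are affinely independent.

Thus (c) holds, and Lemma 1 contradicts monotonicity. ∎

We can now show that the motion is one-way. First let $p=T_tx\ne x$. We claim that the velocity $v=\partial_tT_tx$ is a nonnegative multiple of $p-x$. If not, some vector $\nu$ has $\nu\cdot(p-x)>0>\nu\cdot v$. Put $h(y)=\nu\cdot(y-p)$. Since $T_t$ is an open map, some $z$ near $x$ has $h(z)<0<h(T_tz)$. This contradicts Lemma 3.

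It follows that $|T_tx-x|$ is nondecreasing and that the direction of $T_tx-x$ is constant once it is defined. Each point travels along a ray and never turns back.

Finally, suppose that $z$ crosses an affine function $h$ upward and $x$ crosses it downward. Both $h(T_sz)$ and $h(T_sx)$ are monotonic and continuously differentiable in $s$, and $h(z)<0<h(x)$. By Sard's theorem we may add a small constant to $h$ so that each has a single zero, with nonzero derivative there. Call the zeros $t_z$ and $t_x$.

After exchanging the points and negating $h$ if necessary, we have $t_z\le t_x$, so $h(T_{t_x}z)\ge0$. A small change of $z$ makes this inequality strict. Lemma 3 is then violated at time $t_x$. Theorem 2 is proved. ∎

## III. Proof of Theorem 3

A parallel motion crosses each hyperplane only in the direction determined by $w$. A radial motion never crosses a hyperplane through $O$. It crosses any other hyperplane only away from the side containing $O$, or only toward that side. So both forms are one-way.

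Conversely, take a one-way motion in which some point moves. If $s<t$, then $T_sx$ lies on the segment $[x,T_tx]$. Otherwise a hyperplane separating it from that segment would be crossed both ways.

Let $U$ be the open set of points that move at some time. Each $x\in U$ has a unit direction of travel $u(x)$, which is continuous in $x$. Let $\ell_x$ be the line through $x$ in that direction. For distinct $x,z\in U$,

$$\nu\cdot(z-x)=0\quad\Longrightarrow\quad(\nu\cdot u(x))(\nu\cdot u(z))\ge0.\tag{10}$$

Indeed, if the product were negative, then for small $\epsilon>0$ a hyperplane through $x+\epsilon u(x)$ and $z+\epsilon u(z)$, with normal close to $\nu$, would be crossed both ways.

Let $d\ge3$. By (10), the vectors $z-x$, $u(x)$, $u(z)$ are linearly dependent. So any two of the lines $\ell_x$ meet in projective space, and a classical argument applies. Two distinct lines meet at a point $O$ and span a plane. Any line outside this plane meets both of them, so it passes through $O$. Such a line exists because $U$ is open. Every line in the plane must meet it, and so passes through $O$ as well.

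Take $x,z\in U\setminus\{O\}$ on different lines, and apply (10) to a hyperplane through them that misses $O$. If $O$ is at infinity, we get $u(x)=u(z)$. If $O$ is finite, both points move toward $O$ or both move away. Two points on the same line can be compared through a third point off it.

When $O$ is at infinity, the motion is therefore parallel. When $O$ is finite, continuity of $u$ gives $O\notin U$. So $O$ is either fixed or outside $\Omega$, and no other point reaches it. The motion is radial.

For the planar example we use an outwardly simple line family, a notion due to Hammer and Sobczyk [9]. Put $e_\alpha=(\cos\alpha,\sin\alpha)$ and $e_\alpha^\perp=(-\sin\alpha,\cos\alpha)$. Let $\ell_\alpha$ be the line

$$x(\alpha,s)=(\sin3\alpha)\,e_\alpha^\perp+s\,e_\alpha,\qquad s\in R.\tag{11}$$

Then $\ell_{\alpha+\pi}$ is the same line with $s$ reversed. If $\sin\delta\ne0$, the line $\ell_{\alpha+\delta}$ meets $\ell_\alpha$ where

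$$s\sin\delta=\sin3\alpha\,(\cos\delta-\cos3\delta)-\cos3\alpha\,\sin3\delta.$$

Since $|\cos\delta-\cos3\delta|\le2|\sin\delta|$ and $|\sin3\delta|\le3|\sin\delta|$, this gives $|s|\le5$. Hence the rays $s>5$ are disjoint, and any two of them point away from a common point.

On these rays the Jacobian of (11) has absolute value $s+3\cos3\alpha>0$, so $(\alpha,s)$ are smooth coordinates. Let $\chi$ be smooth and bounded, zero for $s\le6$ and positive for $s>6$. The field $\chi(s)e_\alpha$, extended by zero, generates a smooth flow on $R^2$.

On any two rays this flow is radially outward from a common point, so it is one-way. The lines are not parallel. They are not concurrent either, since $\sin3\alpha$ is not of the form $O\cdot e_\alpha^\perp$. ∎

*Proof of the Corollary:* By Theorem 2 the motion is one-way. In the affine case, write $T_tx-x=Ax+c$. By (10), the affine function $\nu\cdot(Ax+c)$ does not take both signs on any hyperplane normal to $\nu$. It is therefore constant on each such hyperplane. So every $\nu\ne0$ is an eigenvector of $A^{\mathsf T}$, and $A$ is scalar. Since each point keeps its direction of travel, the direction of translation or the center of dilation does not depend on $t$.

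In the hyperbolic case use the Klein model, where $\Omega$ is a ball and geodesic hyperplanes are Euclidean ones. Let $p=T_tx\ne x$, so that $T_tp\ne p$. If $u(p)\ne u(x)$, choose $\nu$ with $\nu\cdot u(x)>0>\nu\cdot u(p)$. For small $\epsilon>0$, the points $x$ and $p$ cross $\{y:\nu\cdot(y-p)=-\epsilon\}$ in opposite directions, which is impossible.

Thus $x,p,T_tp$ lie in this order on a geodesic, and the isometry $T_t$ translates that geodesic along itself. A hyperbolic isometry has at most one such axis. The points moved by $T_t$ form an open subset of $\Omega$ contained in this axis, so there are none. ∎

## IV. Proof of Theorem 4

If every $\partial_wh$ is constant, no member of $V$ is crossed in both directions, and the Geometric Theorem applies.

Suppose instead that $\partial_wg$ is not constant for some $g\in V$. We construct the data of Lemma 1. Choose $p,q$ with $\partial_wg(p)<\partial_wg(q)$. Since $d\ge2$, we may take $p-q$ linearly independent of $w$. Subtracting a suitable affine function from $g$ gives $h_0\in V$ with

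$$h_0(p)=h_0(q)=0,\qquad\partial_wh_0(p)<0<\partial_wh_0(q).\tag{12}$$

By the implicit function theorem, there are an open box $B$ about $p$ and an open neighborhood $W$ of $h_0$ in $V$ such that every $h\in W$ has these properties:

- $\partial_wh<0$ on $B$;
- $\Sigma_h=B\cap\{h=0\}$ is a connected analytic hypersurface;
- $h$ has a zero near $q$ at which $\partial_wh>0$.

We claim that $\phi(\Sigma_h)$ spans $h^\perp$ for some $h\in W$. This is a local form of a classical fact about general hyperplane sections [10, Lecture 18].

Choose $h\in W$ for which the dimension $k$ of this span is largest, and suppose that $k\le D-2$. Take $q_1,\dots,q_k\in\Sigma_h$ with independent images under $\phi$. Since $V$ contains the affine functions, $\phi(q_1)$ and the $d$ partial derivatives of $\phi$ at $q_1$ are independent. Move $q_2,\dots,q_k$ slightly in $R^d$ so that

$$\phi(q_1),\ \partial_1\phi(q_1),\dots,\partial_d\phi(q_1),\ \phi(q_2),\dots,\phi(q_k)$$

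have rank $\min(D,d+k)\ge k+2$. Because the original $\phi(q_i)$ were independent, some $h'\in W$ close to $h$ vanishes at all the new points. The span of $\phi(\Sigma_{h'})$ contains every $\phi(q_i)$, and also the derivatives of $\phi$ at $q_1$ in the $d-1$ tangent directions. Its dimension is at least $k+1$, a contradiction. This proves the claim.

Fix such an $h$, and let $q$ now denote a zero of $h$ with $\partial_wh(q)>0$. By analyticity, the points of $\Sigma_h$ that $\phi$ maps into a given proper subspace of $h^\perp$ form a nowhere dense subset of $\Sigma_h$. We can therefore choose $p_1,\dots,p_D\in\Sigma_h$ successively so that any $D-1$ of the vectors $\phi(q),\phi(p_1),\dots,\phi(p_D)$ are independent.

There is then a dependence $\sum_ic_i\phi(p_i)=0$, unique up to scale, with all $c_i\ne0$. Both signs occur, because $\sum_ic_i=0$. Let $\theta_i^*=1$ if $c_i>0$ and $\theta_i^*=0$ otherwise. For small $t>0$, put

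$$x_i=p_i-\theta_i^*tw,\qquad z=q-\tfrac12tw.\tag{13}$$

Condition (a) holds with $\lambda_i=|c_i|$, because $\partial_wh(p_i)<0$. Condition (b) holds because $\partial_wh(q)>0$. We check (c) according to how many signed vectors of $z$ the set contains.

*Neither vector.* As $t\to0$, $\xi_t(x_i,\theta_i)$ tends to $(2\theta_i-1)\phi(p_i)$. Unless $\theta$ is $\theta^*$ or its opposite, the convex hull of these limits misses the origin, and this persists for small $t$. For the opposite classification, the class 1 points are at $p_i+tw$ and the class 0 points are at $p_i-tw$, so $-h$ separates them. For $\theta^*$, every proper subset is independent.

*Both vectors.* Replace them by $\phi(z)$ and $(\phi(z+tw)-\phi(z))/t$, which have the same span and tend to $\phi(q)$ and $\partial_w\phi(q)$. The vector $\phi(q)$ and any $D-2$ of the $\phi(p_i)$ form a basis of $h^\perp$, while $\partial_w\phi(q)\notin h^\perp$. So these sets are independent for small $t$.

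*One vector.* Fix $t$. Move $z$ slightly so that neither $\phi(z)$ nor $\phi(z+tw)$ lies in the span of any $D-1$ signed vectors of the $x_i$. This preserves (b) and the two cases above. In any dependence the vector of $z$ now has coefficient zero, so the first case applies.

Lemma 1 shows that the translation is not monotonic at any $n>D$. ∎

## V. An Open Question on Random Motions

Theorem 2 concerns deterministic motions. One may also let each class 1 point follow its own independent random path, as in a diffusion. If jumps are allowed, the one-way condition is no longer necessary on the line.

To see this, fix a density $g$, and let each class 1 point be redrawn from $g$ at a time uniform on $[0,1]$. Then $f_1=(1-t)f_0+tg$. Equation (10) of [1] gives the probability of separability for $d=1$ as

$$\frac n{2^n}\int\big[(1+\psi(s))^{n-1}+(1-\psi(s))^{n-1}\big]f_0(s)\,ds,\tag{14}$$

where

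$$\psi(s)=\int_{-\infty}^s(f_1-f_0)=t\int_{-\infty}^s(g-f_0).$$

The bracket is a nondecreasing function of $|\psi|$, so (14) is nondecreasing in $t$ for every $f_0$. Yet points jump across some thresholds in both directions.

We do not know whether anything similar can happen for $d\ge2$. Is there a random motion that is monotonic for every density and every $n$, but whose transition probabilities cannot be realized by paths that cross each hyperplane in one direction only?
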